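\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\one}{\mathbf{1}}

\title{Dominant Strategy Truthful, Deterministic Bandit Mechanisms with
Asymptotically Optimal Bayes Regret\\ for Single Slot Sponsored Search Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic multi-armed bandit (MAB) mechanisms that are truthful for every click realization have mostly been judged by worst case regret. The known $\Omega(T^{2/3})$ bounds use instances whose gap shrinks with the horizon $T$. We determine the optimal regret when the instance is instead drawn from a distribution that does not depend on $T$. Consider a single slot pay per click auction with a fixed number $K\ge2$ of agents, whose valuations and click through rates have a bounded, continuous, positive joint density on $(0,1)^{2K}$. We prove that the least expected regret of a deterministic, dominant strategy incentive compatible, individually rational mechanism with non-negative payments is $(\Lambda+o(1))\sqrt T$, where $\Lambda>0$ is given by an explicit ironing formula. The lower bound needs neither scale freeness nor independence of irrelevant alternatives. The optimal mechanism spends almost all its exploration on the runner-up, for a number of rounds that is non-decreasing in her bid. It uses the prior only to tune this number. For independent agents with monotone hazard rates, $\Lambda\le1/\sqrt2$ for every $K$. In contrast, under the uniform prior every exploration separated mechanism has a leading constant of order at least $K^{1/4}$. We also find the exact leading term of the revenue loss against Myerson's auction, for independent parameters and smooth increasing virtual valuations.
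\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit (MAB) algorithm chooses repeatedly among arms with unknown mean rewards. Its regret is its loss over $T$ rounds against the best arm. The achievable regret is of order $\sqrt T$ in the worst case and $\log T$ on a fixed instance \cite{BC}. For an instance drawn from a smooth prior, Lai \cite{Lai} showed that the optimal expected regret, or \emph{Bayes regret}, is asymptotic to an explicit constant times $\log^2T$.

In a sponsored search auction (SSA) the arms are advertisers. The planner must learn their click through rates (CTRs) and must also elicit their private valuations for a click. The most robust solution is a deterministic mechanism in which truthful bidding is optimal for all competing bids and all click realizations. This robustness has a cost. Already with two agents, the worst case regret rises to $\Omega(T^{2/3})$ \cite{BSS,DK}.

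Padmanabhan, Bhat, Prabuchandran, Shevade and Narahari \cite{PBPSN} pointed out that this bound rests on instances whose gap is tuned to $T$, which is unlikely to happen in an application. They responded by changing the loss. Their $\Delta$-regret forgives gaps below a tolerance $\Delta$, and their mechanism $\Delta$-UCB makes it $O(\log T)$. Their observation raises a question about the ordinary regret as well. How much welfare must a deterministic truthful mechanism lose when the instance is \emph{not} tuned to the horizon, and which mechanism loses the least?

We formalize the question as Lai did. The instance is drawn from a fixed density, and every loss is counted. Near ties then occur only with their natural frequency. The prior enters the performance measure alone, and truthfulness is still required for every realization. We solve this problem up to a factor $1+o(1)$.

\begin{tcolorbox}
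\textbf{How much to explore: an example}\\
Let all valuations $\theta_i$ and CTRs $\mu_i$ be independent and uniform on $[0,1]$. If $i$ is the best agent and $j$ the second best, the optimal schedule explores $j$ for
\[
\frac{\theta_j\sqrt{\mu_j(1-\mu_j)}}{\mu_i-\theta_j\mu_j}\,\sqrt T
\]
rounds. Lower ranked agents need only $o(\sqrt T)$ rounds. For $\mu_i=0.8$ and $\mu_j=0.5$, this is $\sqrt T/7$ rounds if $j$ bids $0.2$, and $0.6\sqrt T$ rounds if she bids $0.6$. The number does not fall when $i$ raises her bid, because the samples are needed to set $i$'s price. With two agents, the optimal Bayes regret is asymptotic to $\frac{\pi}{48}(5-4\ln2)\sqrt T\approx0.146\sqrt T$.
\end{tcolorbox}

\subsection*{Contributions:}
All results concern one slot, a fixed number $K\ge2$ of agents, a known horizon $T\to\infty$, and a prior with a bounded, continuous, positive density on $(0,1)^{2K}$.

\noindent(1) We prove that every deterministic, dominant strategy incentive compatible (DSIC), individually rational (IR) mechanism with non-negative payments has Bayes regret at least $(\Lambda-o(1))\sqrt T$, for an explicit $\Lambda>0$. Thus, on average over instances, logarithmic regret is out of reach even though the gap does not depend on $T$.

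\noindent(2) We give a mechanism, Runner-up Exploration, that attains $(\Lambda+o(1))\sqrt T$ when tuned to the prior, and $O(\sqrt T)$ without knowledge of the prior. It is truthful round by round, as required in \cite{PBPSN}.

\noindent(3) We obtain the exact leading term of the loss in revenue, when all parameters are independent and the virtual valuations are smooth and increasing.

\noindent(4) For independent agents with monotone hazard rates, we show that $\Lambda\le1/\sqrt2$ for every $K$. Exploration separated mechanisms, which include $\Delta$-UCB, have a strictly larger constant than $\Lambda$ whenever $K\ge3$. Under the uniform prior their constant is $\Omega(K^{1/4})$.

\section{Relevant Work}

Babaioff, Sharma and Slivkins \cite{BSS} characterize the non-degenerate deterministic allocation rules that admit truthful normalized payments. These are the pointwise monotone and \emph{weakly separated} rules. If such a rule is also scale free and satisfies independence of irrelevant alternatives (IIA), it is \emph{exploration separated}: the rounds from which it learns are allocated without regard to the bids. They prove a worst case bound of $\Omega(K^{1/3}T^{2/3})$ for exploration separated rules, and ask what holds without IIA. Our Lemma~\ref{lem:thr} is a version of the necessity part of their characterization that does not need non-degeneracy. Our results show that, for Bayes regret, the larger class is better by an unbounded factor.

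Devanur and Kakade \cite{DK} obtain the rate $T^{2/3}$ for revenue. Gatti et al.\ \cite{Gatti} treat several slots, and Feng, Liaw and Zhou \cite{FLZ} study revenue with myopic bidders or a fixed gap. Kandasamy et al.\ \cite{Kan} show in a related model that learning VCG prices costs $T^{2/3}$. These works do not study Bayes regret.

Weaker notions of truthfulness permit smaller regret. The randomized mechanism of Babaioff, Kleinberg and Slivkins \cite{BKS} is truthful in expectation over its coins and matches the usual worst case and gap dependent bounds of UCB. The dynamic pivot mechanism \cite{BV} is efficient for a given prior, but its incentives hold in expectation under that prior.

Among results without incentives, the closest to ours are Lai's theorem and the fact that an optimal two stage clinical trial has a first stage of order $\sqrt T$ \cite{CSB}. In view of the latter, an $O(\sqrt T)$ upper bound by itself is to be expected. What is new here is the lower bound over all truthful deterministic mechanisms, the constant, and the mechanism that attains it. We borrow ironing from Myerson \cite{Myerson}. The integration by parts in our lower bound is the device behind the van Trees inequality \cite{GL}. Table~\ref{tab:cmp} summarizes the comparison.

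\begin{table}[h]
\centering\small
\begin{tabular}{|p{0.14\linewidth}|p{0.25\linewidth}|p{0.2\linewidth}|p{0.27\linewidth}|}\hline
 & \cite{BSS} & \cite{PBPSN} & This paper\\\hline\hline
Loss & Worst case regret & $\Delta$-regret & Bayes regret\\\hline
Exploration & Independent of bids & Independent of bids & Depends on bids\\\hline
Upper bound & $\tilde O(T^{2/3})$ & $O(\log T)$ & $(\Lambda+o(1))\sqrt T$\\\hline
Lower bound & $\Omega(T^{2/3})$, for $K=2$ or under IIA & $\Omega(\log T)$ & $(\Lambda-o(1))\sqrt T$, for every fixed $K\ge2$\\\hline
\end{tabular}
\caption{Results for deterministic truthful single slot mechanisms}
\label{tab:cmp}
\end{table}

\section{The Model: Single Slot SSA}

There are $K\ge2$ agents and $T$ rounds. Agent $i$ has a valuation $\theta_i\in[0,1]$ per click and a CTR $\mu_i\in[0,1]$. Her welfare per impression is $W_i=\theta_i\mu_i$, and $W_*=\max_iW_i$. A click realization is a table $\rho\in\{0,1\}^{K\times T}$. Given the instance $(\theta,\mu)$, its entries $\rho_i(t)$ are independent Bernoulli variables with means $\mu_i$. We write $\E_\mu$ for the expectation over $\rho$. Table~\ref{tab:not} lists the notation.

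A deterministic mechanism collects bids $b\in[0,1]^K$ once. In each round it shows at most one ad and observes whether that ad is clicked. The ads shown and the clicks observed form the \emph{history}. Each allocation is a Borel function of the bids and the history so far. The total payments $P_i(b,\rho)$ are Borel functions of the bids and the final history.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|}\hline
\textbf{Symbol}&\textbf{Description}\\\hline
$v_i$, $\sigma_i$ & $\mu_i(1-\mu_i)$ and $\theta_i\sqrt{v_i}$\\\hline
$a_i(b,\rho,t)$ & Indicator that agent $i$ is shown in round $t$\\\hline
$N_i(b,\rho)$, $C_i(b,\rho)$ & Numbers of impressions and of clicks received by agent $i$\\\hline
$W_{(1)}\ge W_{(2)}\ge\cdots$ & The welfare values in decreasing order\\\hline
$A_{ij}$, $B_{ij}$ & Weights of exploration and of errors near a tie, see \eqref{eq:AB}\\\hline
$n^*_{ij}$, $\Lambda$ & Optimal schedule and optimal constant, see \eqref{eq:Lambda}\\\hline
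\end{tabular}
\caption{Notation}
\label{tab:not}
\end{table}

\begin{definition}[DSIC]
A mechanism is DSIC if, for all $i$, $\theta_i$, $b_{-i}$ and $\rho$, the utility $\theta_iC_i(b,\rho)-P_i(b,\rho)$ is maximized at $b_i=\theta_i$.
\end{definition}

\begin{definition}[IR]
A mechanism is IR if this utility is always non-negative at $b_i=\theta_i$.
\end{definition}

We call a mechanism \emph{admissible} if it is deterministic, DSIC and IR, and its payments are non-negative. These are the normalized truthful mechanisms of \cite{BSS}, except that we allow an empty slot. A \emph{regular prior} is a probability density $p(\theta,\mu)$ on $(0,1)^{2K}$ that is bounded, continuous and positive. Correlations are allowed. The regret and the Bayes regret are
\[
R(\theta,\mu)=\E_\mu\Big[TW_*-\sum_iW_iN_i(\theta,\rho)\Big],\qquad
\BR_T=\int R(\theta,\mu)\,p(\theta,\mu)\,d\theta\,d\mu .
\]
Limits are taken as $T\to\infty$ with $K$ and $p$ fixed.

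We now define the constant. Fix an ordered pair $i\ne j$, to be thought of as the best and the second best agent. Let $z=(\mu,\theta_{-ij})\in(0,1)^{2K-2}$ collect all parameters except $\theta_i$ and $\theta_j$. Put $w_0(z)=\max_{l\ne i,j}W_l$, which is $0$ if $K=2$, and $w_1(z)=\min(\mu_i,\mu_j)$. The two agents can tie for first place at level $w$ when $(w,z)$ lies in the open set
\[
D_{ij}=D_{ji}=\{(w,z):w_0(z)<w<w_1(z)\}.
\]
The density of $(W_i,W_j,z)$ is $f_{ij}(x,y,z)=p(\theta,\mu)/(\mu_i\mu_j)$, where $\theta_i=x/\mu_i$ and $\theta_j=y/\mu_j$. On $D_{ij}$ let $F_{ij}(w,z)=f_{ij}(w,w,z)$, which is symmetric in $i$ and $j$, and let
\begin{equation}\label{eq:AB}
A_{ij}(w,z)=\int_w^{\mu_i}(x-w)f_{ij}(x,w,z)\,dx,\qquad
B_{ij}(w,z)=\frac12F_{ij}(w,z)\,v_j\Big(\frac w{\mu_j}\Big)^2 .
\end{equation}
These functions are continuous, positive and at most $\|p\|_\infty/(\mu_i\mu_j)$. They are integrable because
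\begin{equation}\label{eq:int}
\int_{D_{ij}}\frac{dw\,dz}{\mu_i\mu_j}\le\int_0^1\!\!\int_0^1\frac{d\mu_i\,d\mu_j}{\max(\mu_i,\mu_j)}=2 .
\end{equation}

A \emph{schedule} $n$ is a family of measurable functions $n_{ij}:D_{ij}\to[0,\infty]$ that are non-decreasing in $w$. It prescribes $n_{ij}\sqrt T$ exploration rounds for $j$ when $i$ leads. Its cost is
\[
J(n)=\sum_{i\ne j}\int_{D_{ij}}\Big(A_{ij}n_{ij}+\frac{B_{ij}}{n_{ij}}\Big)\,dw\,dz .
\]
The pointwise minimizer $\sqrt{B_{ij}/A_{ij}}$ need not be monotone, so we iron it. For fixed $z$, let $u(w)=\int_{w_0}^wA_{ij}(x,z)\,dx$, and define $G$ on $[0,u(w_1)]$ by $G(u(w))=\int_{w_0}^wB_{ij}(x,z)\,dx$. Let $\widehat G$ be the greatest convex minorant of $G$, and $\widehat G'$ its right derivative. Set
\begin{equation}\label{eq:Lambda}
n^*_{ij}(w,z)=\sqrt{\widehat G'(u(w))},\qquad
\Lambda=\Lambda(p)=2\sum_{i\ne j}\int_{D_{ij}}A_{ij}\,n^*_{ij}\,dw\,dz .
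\end{equation}
If $B_{ij}/A_{ij}$ is non-decreasing in $w$, then $n^*_{ij}=\sqrt{B_{ij}/A_{ij}}$.

\begin{theorem}\label{thm:main}
For every $K\ge2$ and every regular prior $p$, we have $0<\Lambda(p)<\infty$, and the infimum of $\BR_T$ over admissible mechanisms is $(\Lambda(p)+o(1))\sqrt T$.
\end{theorem}

This follows from Lemma~\ref{lem:iron} and Theorems~\ref{thm:dsic}, \ref{thm:upper} and \ref{thm:lower} below.

\section{Our Mechanism: Runner-up Exploration}

The mechanism takes a \emph{step schedule} $s$ as input. This is a family of functions $s_{ij}:[0,1]^{2K-1}\to(0,\infty)$ that are non-decreasing in the first argument and constant on the cells of a common finite grid.

A short screening phase selects two finalists. A second phase samples the runner-up according to $s$. The remaining rounds go to the finalist with the higher score. A higher bid can enlarge an agent's sample and thereby lower her estimated CTR. To keep the allocation monotone, her score is the supremum over all bids up to her own. The details are in Algorithm~\ref{alg}, where ties are broken by index and $T$ is large enough for the phases to fit.

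\begin{algorithm}[h]
\caption{Runner-up Exploration with step schedule $s$}
\label{alg}
\begin{algorithmic}
\State Collect the bids $b$.
\State \textbf{Phase 1.} Show each agent $\lceil T^{2/5}\rceil$ times in a fixed order. Let $\hat\mu$ be the empirical CTRs.
\State Rank the agents by $b_k\hat\mu_k$. The first is the \emph{leader} $i$ and the second is the \emph{runner-up} $j$.
\State Call $i$ and $j$ the \emph{finalists}, and put $\hat z=(\hat\mu,b_{-ij})$.
\State For a finalist $k$ with opponent $k'$, define $L_k(x)=\lceil\sqrt T\,s_{k'k}(x\hat\mu_k,\hat z)\rceil$ for $x\in[0,1]$.
\State \textbf{Phase 2.} Form $K$ consecutive blocks of $\lceil\sqrt T\max s\rceil$ rounds, numbered $1,\dots,K$.
\State Show $j$ in the first $L_j(b_j)$ rounds of block $j$. Show $i$ in all other rounds of this phase.
\State Let $\tilde\mu_k(\ell)$ be the mean of $\rho_k(t)$ over the first $\ell$ rounds of block $k$.
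\State For each finalist $k$, define $S_k(y)=\sup_{0\le x\le y}x\,\tilde\mu_k(L_k(x))$.
\State \textbf{Phase 3.} Give all remaining rounds to the finalist with the larger score $S_k(b_k)$.
\State \textbf{Payments.} For a click in round $t$, agent $k$ pays $\inf\{x:a_k((x,b_{-k}),\rho,t)=1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of Runner-up Exploration}

\begin{theorem}\label{thm:dsic}
For every step schedule, the allocations and payments of Runner-up Exploration depend only on bids and observed clicks, and the mechanism is admissible. The DSIC and IR inequalities hold separately in every round.
\end{theorem}

\begin{proof}
Fix an agent $k$, the bids $b_{-k}$ and the realization $\rho$. Phase 1 does not depend on $b_k$. Let $k'$ be the highest ranked of the other agents. As $b_k$ increases, $k$ is first an outsider, then the runner-up, and then the leader, although some of these ranges may be empty. Whenever she is a finalist, her opponent is $k'$ and $\hat z$ is the same. Hence the functions $L_k,L_{k'},S_k,S_{k'}$ do not depend on $b_k$.

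In Phase 2 an outsider receives nothing. As runner-up, $k$ receives the first $L_k(b_k)$ rounds of block $k$, and $L_k$ is non-decreasing. As leader, she receives everything except the first $L_{k'}(b_{k'})$ rounds of block $k'$. This set does not depend on $b_k$ and contains block $k$. In Phase 3 she wins exactly when she is a finalist and $S_k(b_k)$ beats $S_{k'}(b_{k'})$, and $S_k$ is non-decreasing.

So each round is allocated monotonically in $b_k$ and is priced at its threshold. In each round, truthful bidding is therefore optimal and yields non-negative utility.

It remains to check that no unobserved click is used. The thresholds of Phase 1 are zero, and those of Phase 2 depend only on $\hat\mu$ and the bids. In Phase 3, the winner $k$ and her threshold depend in addition on $S_{k'}(b_{k'})$ and on $S_k(y)$ for $y\le b_k$. These involve only the first $L_l(b_l)$ rounds of block $l$ for each finalist $l$, and $l$ was shown in all those rounds.
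\end{proof}

The regret analysis needs two facts about schedules.

\begin{lemma}\label{lem:iron}
The family $n^*$ is a schedule with values in $(0,\infty)$. Every schedule $n$ satisfies $J(n)\ge J(n^*)=\Lambda$, and $0<\Lambda<\infty$.
\end{lemma}

\begin{proof}
Fix $i,j,z$, drop the indices, and use $u$ as the variable. The functions $G$ and $\widehat G$ agree at both endpoints, and at every point near which $\widehat G$ is not affine. The derivative $\widehat G'$ is non-negative and non-decreasing. If it vanished on a maximal interval $(0,u_0)$, then $G(u_0)=\widehat G(u_0)=0$, contradicting $B>0$. So $0<n^*<\infty$. The usual formula for the slope of a convex minorant gives
\[
n^*(w,z)^2=\inf_{c>w}\ \sup_{a<w}\ \frac{\int_a^cB(x,z)\,dx}{\int_a^cA(x,z)\,dx},
\]
where $a$ and $c$ range over the rationals in $(w_0,w_1)$. Thus $n^*$ is measurable.

If $n$ is non-decreasing, each set $\{1/n>y\}$ is an initial interval. Call its right endpoint $u_y$. Then
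\[
\int\frac Bn\,dw=\int_0^\infty G(u_y)\,dy\ \ge\int_0^\infty\widehat G(u_y)\,dy=\int\frac{(n^*)^2}{n}\,du .
\]
Hence $\int(An+B/n)\,dw\ge\int(n+(n^*)^2/n)\,du\ge2\int n^*\,du$. For $n=n^*$, each $u_y$ is a point where $G=\widehat G$, so equality holds throughout. Finally, $0<\int n^*du\le(\int A\,dw\int B\,dw)^{1/2}$ by the Cauchy--Schwarz inequality. Integrating over $z$ and summing over pairs completes the proof.
\end{proof}

\begin{lemma}\label{lem:step}
The infimum of $J(s)$ over step schedules is $\Lambda$.
\end{lemma}

\begin{proof}
Clip $n^*$ to $[1/\lambda,\lambda]$, where $\lambda\ge1$. The integrand of $J$ is then at most $A(n^*+1)+B(1/n^*+1)$, so the cost tends to $\Lambda$ as $\lambda\to\infty$. Fix $\lambda$. Extend the clipped function to the whole cube by the value $1/\lambda$ for $w\le w_0$, and by $\lambda$ at all other points outside $D_{ij}$. Now average it over the cells of a dyadic grid. The result is a step schedule with values in $[1/\lambda,\lambda]$. As the mesh tends to zero, these averages converge almost everywhere, and their costs converge by dominated convergence.
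\end{proof}

\begin{theorem}\label{thm:upper}
For every regular prior and every step schedule $s$, Runner-up Exploration satisfies $\limsup_T\BR_T/\sqrt T\le J(s)$. With a suitable choice of $s$ depending on $p$ and $T$, its Bayes regret is at most $(\Lambda+o(1))\sqrt T$.
\end{theorem}

\begin{proof}
Phase 1 costs $O(T^{2/5})$.

Consider Phase 2. For almost every instance, the $W_k$ are distinct and $(W_j,z)$ is interior to a cell, where $i$ and $j$ are the best and second best agents. With probability tending to one, $i$ is then the leader, $j$ is the runner-up, and $L_j(\theta_j)=\lceil\sqrt T s_{ij}(W_j,z)\rceil$. The phase has $O(\sqrt T)$ rounds. By bounded convergence its Bayes regret is $(\sum_{i\ne j}\int A_{ij}s_{ij}+o(1))\sqrt T$.

For Phase 3, let $\zeta$ be the maximum of $|\tilde\mu_k(\ell)-\mu_k|$ over all agents $k$ and all $\ell=\lceil y\sqrt T\rceil$ with $y$ a value of $s$. There are boundedly many such $\ell$. By Hoeffding's inequality, there are constants $C,c>0$ depending only on $s$ and $K$ such that
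\begin{equation}\label{eq:zeta}
\Prob(\zeta\ge x)\le Ce^{-c\sqrt Tx^2}.
\end{equation}
Each finalist satisfies $|S_k(\theta_k)-W_k|\le\zeta$. We distinguish two cases.

\smallskip\noindent\textbf{Case 1: the finalists are not the two best agents.}
Let $\epsilon=T^{-1/5}\ln T$. Outside an event of probability $o(1/T)$, uniformly in the instance, we have $\zeta\le\epsilon$ and $|\hat\mu_k-\mu_k|\le\epsilon$ for all $k$. In that situation the present case forces $W_{(2)}-W_{(3)}\le2\epsilon$. Also, the leader is within $2\epsilon$ of $W_*$, so the winner is within $4\epsilon$ of $W_*$. The loss is therefore at most $4\epsilon T$, and it is zero unless $W_{(1)}-W_{(3)}\le6\epsilon$.

Under Lebesgue measure the $W_k$ are independent with density $\ln(1/w)$. Since $p$ is bounded, the last event has prior probability $O(\epsilon^2\ln^2T)$. This case contributes $O(T\epsilon^3\ln^2T)=o(\sqrt T)$.

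\smallskip\noindent\textbf{Case 2: the finalists are the best agent $i$ and the second best agent $j$.}
Write $W_j=w$ and $W_i=w+\xi T^{-1/4}$. Let $q_T(w,\xi,z)$ be the probability that these two are the finalists and $j$ wins. The contribution of the ordered pair $(i,j)$ is at most
\[
\sqrt T\int_{D_{ij}}\int_0^\infty\xi\,q_T(w,\xi,z)\,f_{ij}(w+\xi T^{-1/4},w,z)\,d\xi\,dw\,dz .
\]
If $j$ wins then $\zeta\ge\xi T^{-1/4}/2$, so $q_T\le Ce^{-c\xi^2/4}$ by \eqref{eq:zeta}. Together with \eqref{eq:int}, this justifies dominated convergence.

Fix $\xi$, and fix $(w,z)$ interior to a cell. There is $\eta>0$ such that, with probability tending to one, the finalists are $i$ and $j$, and each $L_k$ equals $\lceil\sqrt Ts_{k'k}(w,z)\rceil$ throughout $[\theta_k-\eta,\theta_k]$. Since $\zeta\to0$ in probability, the supremum defining $S_k(\theta_k)$ is attained at $x=\theta_k$ with probability tending to one. The central limit theorem now gives $q_T\to\Prob(\sqrt V Z>\xi)$, where $Z$ is standard normal and
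\[
V=\frac{v_j(w/\mu_j)^2}{s_{ij}(w,z)}+\frac{v_i(w/\mu_i)^2}{s_{ji}(w,z)} .
\]
We have $\int_0^\infty\xi\,\Prob(\sqrt VZ>\xi)\,d\xi=V/4$. In the limit, the pairs $(i,j)$ and $(j,i)$ together contribute $\sqrt T$ times
\[
\int_{D_{ij}}\frac{F_{ij}V}{2}=\int_{D_{ij}}\Big(\frac{B_{ij}}{s_{ij}}+\frac{B_{ji}}{s_{ji}}\Big).
\]

Adding the three phases proves the first claim. For the second, Lemma~\ref{lem:step} gives step schedules $s^r$ and increasing horizons $T_r$ such that $s^r$ has Bayes regret at most $(\Lambda+1/r)\sqrt T$ for all $T\ge T_r$. Use $s^r$ when $T_r\le T<T_{r+1}$.
\end{proof}

In particular, the choice $s\equiv1$ gives Bayes regret $O(\sqrt T)$ under every regular prior.

\subsection{A Lower Bound for Bayes Regret}\label{sec:lower}

We show that every sequence of admissible mechanisms implicitly follows a schedule and pays its cost. The idea is that any click of $j$ that affects $i$'s allocation near a tie must still be observed when $i$ bids much higher. The same holds with the roles exchanged. The two restrictions yield orthogonal martingales, and so the two estimation errors add.

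\begin{lemma}\label{lem:thr}
An admissible mechanism has Borel thresholds $\tau_{i,t}(b_{-i},\rho)\in[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] For fixed $b_{-i}$ and $\rho$, we have $a_i(b,\rho,t)=1$ for all $b_i>\tau_{i,t}$, and $a_i(b,\rho,t)=0$ for almost all $b_i\le\tau_{i,t}$.
\item[(b)] Two realizations that produce the same history at $b$ give the same value of $(b_i-\tau_{i,t})^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_i(b,\rho)=b_iC_i(b,\rho)-P_i(b,\rho)$. Given $b$, this is a function of the history. It vanishes at $b_i=0$, by IR and non-negativity of payments. Myerson's payment identity \cite{Myerson} therefore gives $U_i(b,\rho)=\int_0^{b_i}C_i((x,b_{-i}),\rho)\,dx$.

Let $\rho^0$ agree with $\rho$ before round $t$ and be zero from round $t$ on. Let $\rho^1$ differ from $\rho^0$ only in having $\rho^1_i(t)=1$. At every bid profile, $C_i(b,\rho^1)-C_i(b,\rho^0)=a_i(b,\rho,t)$. Hence
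\begin{equation}\label{eq:diff}
U_i(b,\rho^1)-U_i(b,\rho^0)=\int_0^{b_i}a_i((x,b_{-i}),\rho,t)\,dx .
\end{equation}
If $a_i(b,\rho,t)=0$, then $\rho^0$ and $\rho^1$ produce the same history at $b$. The left side is then zero, so the integrand vanishes for almost all $x<b_i$.

Let $\tau_{i,t}$ be the supremum of the bids at which $i$ is not shown in round $t$, or $0$ if there are none. Then (a) holds, and \eqref{eq:diff} equals $(b_i-\tau_{i,t})^+$. Taking $b_i=1$ shows that $\tau_{i,t}$ is Borel. The history of $\rho$ at $b$ determines the histories of $\rho^0$ and $\rho^1$ at $b$, which gives (b).
\end{proof}

The rest of this subsection uses admissibility only through Lemma~\ref{lem:thr}. Define
\[
X_i(b,\rho)=\frac1T\,\#\{t:b_i>\tau_{i,t}(b_{-i},\rho)\},\qquad x_i(b,\mu)=\E_\mu X_i(b,\rho).
\]
By (a), $X_i\le N_i/T$, with equality for almost every $b$. The function $x_i$ is a polynomial in $\mu$. For a bid profile $c$, let
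\[
M_j(c)=\sum_{t=1}^Ta_j(c,\rho,t)\,(\rho_j(t)-\mu_j).
\]
The indicator $a_j(c,\rho,t)$ depends only on earlier rounds, and the entries of $\rho$ are independent. So for all profiles $c,c'$ and all $i\ne j$,
\begin{equation}\label{eq:mart}
\E_\mu M_j(c)=0,\qquad \E_\mu M_j(c)^2=v_j\,\E_\mu N_j(c,\rho),\qquad \E_\mu M_j(c)M_i(c')=0 .
\end{equation}

\begin{lemma}\label{lem:sens}
Fix $i\ne j$, a bid profile $c$ and $\mu\in(0,1)^K$. For almost every $b_j\le c_j$ and every $b_i\le c_i$, the profile $b=(b_i,b_j,c_{-ij})$ satisfies
\[
\E_\mu[X_i(b,\rho)M_j(c)]=v_j\,\frac{\partial x_i}{\partial\mu_j}(b,\mu).
\]
\end{lemma}

\begin{proof}
Differentiating the product measure gives $v_j\,\partial x_i/\partial\mu_j=\sum_t\E_\mu[X_i\,(\rho_j(t)-\mu_j)]$. It therefore suffices to show that $X_i(b,\rho)(1-a_j(c,\rho,t))$ does not depend on the entry $\rho_j(t)$. The second factor does not depend on it.

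Suppose that $a_j(c,\rho,t)=0$. By (a), $c_j\le\tau_{j,t}(c_{-j},\rho)$. So, for $b_j\le c_j$ outside a null set, $j$ is not shown in round $t$ at the profile $(c_i,b_j,c_{-ij})$ either. One null set serves all of the finitely many pairs $(t,\rho)$. Flipping $\rho_j(t)$ then leaves the history at that profile unchanged. By (b), it leaves $(c_i-\tau_{i,t'}(b_{-i},\rho))^+$ unchanged for every $t'$. Since $b_i\le c_i$, these numbers determine $X_i(b,\rho)$.
\end{proof}

On $D_{ij}$, define the exploration that $j$ is guaranteed above level $w$ by
\begin{equation}\label{eq:m}
m^T_{ij}(w,z)=\frac1{\sqrt T}\inf\big\{\E_\mu N_j(c,\rho):\ c_i\mu_i\ge w,\ c_j\mu_j\ge w,\ c_{-ij}=\theta_{-ij}\big\}.
\end{equation}
This function is non-decreasing in $w$. It is Lebesgue measurable, because its strict sublevel sets are projections of Borel sets. Let $\BR_T^{\le\delta}$ and $\BR_T^{>\delta}$ be the parts of $\BR_T$ that come from instances with $W_{(1)}-W_{(2)}\le\delta$ and $W_{(1)}-W_{(2)}>\delta$ respectively. Recall that measures converge \emph{vaguely} if their integrals against every continuous compactly supported function converge.

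\begin{lemma}\label{lem:tie}
Consider a regular prior and a sequence of admissible mechanisms with $\BR_T=O(\sqrt T)$. Suppose that each $m^T_{ij}\,dw\,dz$ converges vaguely on $D_{ij}$ to a locally finite measure $\nu_{ij}$, whose absolutely continuous part has density $n_{ij}$. Then for every $\delta>0$,
\[
\liminf_T\frac{\BR^{\le\delta}_T}{\sqrt T}\ge\sum_{i\ne j}\int_{D_{ij}}\frac{B_{ij}}{n_{ij}} .
\]
\end{lemma}

\begin{proof}
The left side is non-decreasing in $\delta$, so we may let $\delta\to0$. Split the instances according to the unordered pair of best agents. It suffices to show that each pair $\{i,j\}$ contributes its two terms. Write $D=D_{ij}$ and $F=F_{ij}$. Write $m_j,\nu_j,n_j$ for $m^T_{ij},\nu_{ij},n_{ij}$, and $m_i,\nu_i,n_i$ for $m^T_{ji},\nu_{ji},n_{ji}$.

Use the coordinates $(w,g,z)$ given by $W_i=w+g/2$ and $W_j=w-g/2$. Then $dw\,dg\,dz=\mu_i\mu_j\,d\theta\,d\mu$. Fix $C^1$ functions $\psi_i,\psi_j$ supported in a compact set $Q\subset D$. For small $\delta$, the \emph{strip} $\{(w,z)\in Q,\ |g|\le\delta\}$ is a compact set of instances on which $i$ and $j$ are the two best agents. Let $\chi(g)$ be a $C^1$ function with values in $[0,1]$, supported in $[-\delta,\delta]$, with $\chi(0)=1$.

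Put $H=\one[g>0]$, $X_0=1-X_i-X_j\ge0$ and $x_0=\E_\mu X_0$, all evaluated at truthful bids. Let $\kappa=\min_Q(w-w_0(z))>0$. On the strip, a round not given to the best agent costs at least $|g|$, and a round given to neither $i$ nor $j$ costs at least $\kappa$. So almost everywhere on the strip,
\begin{equation}\label{eq:R}
R/T\ge g\,(H-x_i)=|g|\,|H-x_i|,\qquad R/T\ge\kappa\,x_0 .
\end{equation}

\smallskip\noindent\textbf{Step 1: an inequality at fixed $(w,z)$.}
Let $Y$ be a real number. For $g\ne0$, the factor $H-X_i$ is zero or has the sign of $g$. Hence $(g-Y)(H-X_i)$ is non-negative unless $g$ lies between $0$ and $Y$, and there it is at least $-|g-Y|$. It follows that
\begin{equation}\label{eq:dual}
\int\chi\,g\,(H-X_i)\,dg\ge Y\int\chi\,(H-X_i)\,dg-\frac{Y^2}2 .
\end{equation}
Take any two profiles $c,c'$ that are allowed in \eqref{eq:m} at level $w+\delta/2$. For each $\rho$, apply \eqref{eq:dual} with
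\[
Y=\frac1{F\sqrt T}\Big(\frac{\psi_j}{v_j}M_j(c)-\frac{\psi_i}{v_i}M_i(c')\Big),
\]
which does not depend on $g$. Then take expectations. By \eqref{eq:mart}, $\E_\mu Y=0$ and
\[
\E_\mu Y^2=\frac1{F^2T}\Big(\frac{\psi_j^2}{v_j}\E_\mu N_j(c,\rho)+\frac{\psi_i^2}{v_i}\E_\mu N_i(c',\rho)\Big).
\]
Both $\theta_i$ and $\theta_j$ are non-constant affine functions of $g$. So for almost every $g\in[-\delta,\delta]$, Lemma~\ref{lem:sens} and the identity $X_i=1-X_j-X_0$ give
\[
\E_\mu[X_iM_j(c)]=v_j\frac{\partial x_i}{\partial\mu_j},\qquad
\E_\mu[X_iM_i(c')]=-v_i\frac{\partial x_j}{\partial\mu_i}-\E_\mu[X_0M_i(c')].
\]
Here and below, derivatives are taken at fixed $\theta$. Since $X_0^2\le X_0$, the last expectation is at most $(x_0v_i\E_\mu N_i(c',\rho))^{1/2}$ in absolute value.

Multiply by $F\sqrt T$, and let $c$ and $c'$ approach the respective infima. With $m_k^+=m_k(w+\delta/2,z)$, we obtain
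\begin{equation}\label{eq:key}
\begin{split}
F\sqrt T\int\chi\,g\,(H-x_i)\,dg\ \ge\ &-\int\chi\Big(\psi_j\frac{\partial x_i}{\partial\mu_j}+\psi_i\frac{\partial x_j}{\partial\mu_i}\Big)dg
-\sum_{k\in\{i,j\}}\frac{\psi_k^2\,m_k^+}{2Fv_k}\\
&-\frac{|\psi_i|}{\sqrt{v_i}}\int_{-\delta}^{\delta}\big(m_i^+\,\sqrt T\,x_0\big)^{1/2}dg .
\end{split}
\end{equation}

\smallskip\noindent\textbf{Step 2: passing to the limit.}
Integrate \eqref{eq:key} over $Q$. We let $T\to\infty$ and then $\delta\to0$, and treat the four terms in turn.

On the strip, the ratio of $F(w,z)$ to the prior density $f_{ij}(w+g/2,w-g/2,z)$ tends uniformly to $1$ as $\delta\to0$. By \eqref{eq:R} and $\BR_T=O(\sqrt T)$, the left side is at most $T^{-1/2}$ times the Bayes regret on the strip, plus a term that vanishes with $\delta$ uniformly in $T$.

For the derivative terms, regard $\Phi=\mu_i\mu_j\,\chi(g)\,\psi_j(w,z)$ as a function of $(\theta,\mu)$. It is $C^1$ with compact support in the open cube. By \eqref{eq:R}, the integral of $|g||H-x_i|$ over the strip tends to zero. Since $x_i$ is bounded, $x_i\to H$ in $L^1$ on the strip. Integration by parts gives
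\[
-\int\Phi\,\frac{\partial x_i}{\partial\mu_j}\,d\theta\,d\mu=\int\frac{\partial\Phi}{\partial\mu_j}\,x_i\,d\theta\,d\mu
\ \longrightarrow\ \int\frac{\partial\Phi}{\partial\mu_j}\,H\,d\theta\,d\mu=\int_D\psi_j\,\frac w{\mu_j}\,dw\,dz .
\]
To verify the last equality, integrate over $\mu_j$ first. This leaves $\Phi$ evaluated at $\mu_j=\theta_i\mu_i/\theta_j$. Then substitute $\theta_i=w/\mu_i$ and $\theta_j=w/\mu_j$, for which $d\theta_i\,d\theta_j=w\,dw\,d\mu_j/(\mu_i\mu_j^2)$. The term with $\psi_i$ is symmetric.

By vague convergence and continuity, the quadratic terms tend to $\int\psi_k^2/(2Fv_k)\,d\nu_k$.

For the last term, $\int_Qm_i^+$ is bounded by vague convergence. The integral of $\sqrt Tx_0$ over the strip is bounded by \eqref{eq:R}, because the prior density is bounded below there. Both bounds are uniform in $T$ and in small $\delta$. By the Cauchy--Schwarz inequality this term is $O(\sqrt\delta)$.

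Thus the pair $\{i,j\}$ contributes at least
\begin{equation}\label{eq:func}
\sum_{k\in\{i,j\}}\Big(\int_D\psi_k\frac w{\mu_k}\,dw\,dz-\int_D\frac{\psi_k^2}{2Fv_k}\,d\nu_k\Big).
\end{equation}

\smallskip\noindent\textbf{Step 3: choosing $\psi_i$ and $\psi_j$.}
Fix a compact set $Q'\subset D$ and $\epsilon>0$. Let $\psi=Fv_j(w/\mu_j)/(n_j+\epsilon)$ on $Q'$, and $\psi=0$ elsewhere. Redefine $\psi$ to be zero on a Lebesgue null set that carries the singular part of $\nu_j$.

This function is bounded. It is therefore a limit, in $L^2$ of Lebesgue measure plus $\nu_j$, of $C^1$ functions supported in a fixed compact subset of $D$. The $j$ term of \eqref{eq:func} is continuous along this approximation, and its value at $\psi$ is
\[
\int_{Q'}\Big(\frac{2B_{ij}}{n_j+\epsilon}-\frac{B_{ij}\,n_j}{(n_j+\epsilon)^2}\Big)\ge\int_{Q'}\frac{B_{ij}}{n_j+\epsilon}.
\]
Let $\epsilon\downarrow0$ and $Q'\uparrow D$. Treating the $i$ term in the same way finishes the proof.
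\end{proof}

\begin{theorem}\label{thm:lower}
For every regular prior and every sequence of admissible mechanisms, one for each horizon, $\liminf_T\BR_T/\sqrt T\ge\Lambda$.
\end{theorem}

\begin{proof}
Pass to a subsequence on which $\BR_T/\sqrt T$ tends to its lower limit, which we may assume is finite. Suppose that $i$ is the best agent and $j$ the second best. The profile $\theta$ is itself allowed in \eqref{eq:m} at level $W_j$, so $R\ge(W_i-W_j)\sqrt T\,m_{ij}^T(W_j,z)$. Hence, for $\delta\ge0$,
\begin{equation}\label{eq:expl}
\frac{\BR_T^{>\delta}}{\sqrt T}\ge\sum_{i\ne j}\int_{D_{ij}}A^\delta_{ij}\,m^T_{ij},
\end{equation}
where $A_{ij}^\delta$ is defined like $A_{ij}$, with the integral restricted to $x>w+\delta$.

Take $\delta=0$. Since $A_{ij}$ is continuous and positive, the $m^T_{ij}$ are bounded in $L^1$ on each compact set. Along a further subsequence they converge vaguely to locally finite measures $\nu_{ij}$.

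Let $\omega_r$ be a standard radial mollifier of radius $1/r$, and put $n_{ij}=\liminf_{r\to\infty}\omega_r*\nu_{ij}$. By the differentiation theorem for measures, $n_{ij}$ is a density of the absolutely continuous part of $\nu_{ij}$. Suppose that $(w,z)$ and $(w',z)$ lie in $D_{ij}$ and $w<w'$. For large $r$ we have $(\omega_r*m_{ij}^T)(w,z)\le(\omega_r*m_{ij}^T)(w',z)$ for all $T$, and this inequality survives both limits. So $n$ is a schedule.

The functions $A_{ij}^\delta$ are continuous and non-negative, so the lower limit of the right side of \eqref{eq:expl} is at least $\sum\int A^\delta_{ij}\,d\nu_{ij}\ge\sum\int A^\delta_{ij}n_{ij}$. Add the bound of Lemma~\ref{lem:tie} and let $\delta\downarrow0$. This gives $\lim_T\BR_T/\sqrt T\ge J(n)$, and $J(n)\ge\Lambda$ by Lemma~\ref{lem:iron}.
\end{proof}

\begin{remark}
A lottery over admissible mechanisms has Bayes regret at least the infimum over admissible mechanisms. Theorem~\ref{thm:main} therefore also holds for universally truthful mechanisms of this form.
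\end{remark}

\section{Extension to Revenue}

In this section we assume that all $2K$ parameters are independent. Each $\mu_i$ has a bounded, continuous, positive density on $(0,1)$. Each $\theta_i$ has a continuous positive density $p_i$ on $[0,1]$, and its virtual valuation
\[
\varphi_i(y)=y-\frac{\Prob(\theta_i>y)}{p_i(y)}
\]
is $C^1$ with positive derivative on $[0,1]$. Note that $\varphi_i(0)<0$ and $\varphi_i(1)=1$.

With known CTRs, Myerson's optimal auction earns $T\,\E\max_i\mu_i\varphi_i(\theta_i)^+$. The \emph{revenue regret} of a mechanism is this amount minus its expected revenue. For a set $I$ of agents, let $q_I$ be the probability that $I$ is exactly the set of agents with positive virtual valuation. Let $p_I$ be the density of $(\varphi_i(\theta_i),\mu_i)_{i\in I}$ conditional on this event. It is a regular prior.

\begin{theorem}\label{thm:rev}
Under the assumptions of this section, the infimum of the revenue regret over admissible mechanisms is
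\[
\Big(\sum_{|I|\ge2}q_I\,\Lambda(p_I)+o(1)\Big)\sqrt T .
\]
\end{theorem}

\begin{proof}
The realization $\rho$ is independent of $\theta$. Myerson's identity, applied for each $\rho$, shows that the expected revenue is $\E\sum_i\varphi_i(\theta_i)C_i=\E\sum_i\varphi_i(\theta_i)\mu_iN_i$. So revenue regret is Bayes regret in virtual welfare.

For the lower bound, condition on $I$ and on the bids and clicks of the agents outside $I$. Treat rounds given to those agents as empty, which can only raise virtual welfare. What remains is a deterministic allocation rule for the agents in $I$, with bids $\varphi_i(b_i)\in[0,1]$ and prior $p_I$. The thresholds $\varphi_i(\tau_{i,t})^+$ satisfy (a) and (b) of Lemma~\ref{lem:thr}. By Section~\ref{sec:lower}, the infimum of the Bayes regret over all such rules is at least $(\Lambda(p_I)-o(1))\sqrt T$ when $|I|\ge2$. For $|I|\le1$ the loss is non-negative.

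For the upper bound, run Phase 1 for all $K$ agents, at cost $O(T^{2/5})$. Let $I=\{i:\varphi_i(b_i)>0\}$. If $I$ is empty, show no further ad. If $I$ has one member, give her all remaining rounds. Otherwise run Phases 2 and 3 on $I$, with virtual bids and with the schedule that Theorem~\ref{thm:upper} provides for $p_I$. Charge threshold prices in the original bids.

An agent with $\varphi_i(b_i)\le0$ receives nothing after Phase 1, and $I$ is the same for all her higher bids. The proof of Theorem~\ref{thm:dsic} therefore applies, and Theorem~\ref{thm:upper} bounds the loss.
\end{proof}

\section{Special Cases and Restricted Mechanisms}

We return to welfare, and examine how the constant depends on the number of agents.

\subsection{Independent Agents with Monotone Hazard Rates}

Suppose that the pairs $(\theta_i,\mu_i)$ are independent across agents. Conditional on $\mu_i$, let $h_i(y)$ be the hazard rate of $\theta_i$, and let $e_i(y)=\E[\theta_i-y\mid\theta_i>y,\mu_i]$.

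\begin{corollary}\label{cor:mhr}
Suppose that the prior is regular, the agents are independent, and every $h_i$ is non-decreasing. Let $i$ and $j$ denote the random best and second best agents, and let $y=W_j/\mu_i$. Then
\[
n^*_{ij}=\frac{\sigma_j}{\mu_i}\sqrt{\frac{h_i(y)}{2e_i(y)}},\qquad
\Lambda=\E\Big[\sigma_j\sqrt{2h_i(y)e_i(y)}\Big]\le\frac1{\sqrt2}.
\]
\end{corollary}

\begin{proof}
Fix a pair $(i,j)$. On $D_{ij}$, let $d(w,z)=\int_w^{\mu_i}f_{ij}(x,w,z)\,dx$. This is the density of $(W_j,z)$ on the event that $i$ is best and $j$ is second best. By independence,
\[
A_{ij}=d\,\mu_i\,e_i(y),\qquad B_{ij}=\frac{d\,\sigma_j^2\,h_i(y)}{2\mu_i}.
\]
A non-decreasing hazard rate makes $e_i$ non-increasing and gives $h_ie_i\le1$. Also, $\sigma_j=w\sqrt{v_j}/\mu_j$ increases with $w$. So $B_{ij}/A_{ij}$ is non-decreasing, and no ironing is needed. Substitute in \eqref{eq:Lambda} and use $\sigma_j\le1/2$.
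\end{proof}

The bound concerns the leading constant only, and the $o(\sqrt T)$ term depends on $K$.

For the uniform prior, $h_i(y)=1/(1-y)$ and $e_i(y)=(1-y)/2$. This gives the schedule in the introduction. It also gives $\Lambda=\E\sigma_j$, the expected standard deviation of the runner-up's value from one impression. For $K=2$, using $\Prob(W_i>w)=1-w+w\ln w$, we find
\[
\Lambda=2\int_0^1\sqrt{x(1-x)}\Big(\frac12-\frac{4x}9+\frac x3\ln x\Big)dx=\frac\pi{48}(5-4\ln2).
\]

\subsection{Exploration Separated Mechanisms}

Following \cite{BSS}, call round $t$ \emph{influential} for $\rho$ if, at some bid profile, changing a click of that round changes a later allocation. A deterministic mechanism is exploration separated if, for every $\rho$, each influential round is allocated in the same way at all bid profiles. The mechanism $\Delta$-UCB has this property for every $\Delta$. Define
\[
\bar A_j(\mu)=\int(W_*-W_j)\,p\,d\theta,\qquad
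\bar B_j(\mu)=\sum_{i\ne j}\int B_{ij}\,dw\,d\theta_{-ij},\qquad
\Lambda_{\rm sep}=2\sum_j\int\sqrt{\bar A_j\bar B_j}\,d\mu .
\]

\begin{theorem}\label{thm:sep}
For every regular prior, every sequence of deterministic exploration separated mechanisms satisfies $\liminf_T\BR_T/\sqrt T\ge\Lambda_{\rm sep}$. If $K\ge3$, then $\Lambda_{\rm sep}>\Lambda$. For the uniform prior, $\Lambda_{\rm sep}=\Omega(K^{1/4})$, whereas $\Lambda\le1/2$.
\end{theorem}

\begin{proof}
Take $X_i=N_i/T$. If flipping $\rho_j(t)$ changes an allocation at some profile, then $j$ is shown in round $t$ at that profile, and hence at every profile. So the identity of Lemma~\ref{lem:sens} holds for all $b$ and $c$. Consequently the proof of Lemma~\ref{lem:tie} applies with $m_{ij}^T$ replaced by
\[
m_j^T(\mu)=T^{-1/2}\inf_c\E_\mu N_j(c,\rho).
\]
We also have $R\ge\sqrt T\sum_j(W_*-W_j)\,m_j^T(\mu)$.

Now argue as in Theorem~\ref{thm:lower}. Since $\bar A_j$ is continuous and positive, along a subsequence $m_j^T\,d\mu$ has a vague limit. Let $n_j(\mu)$ be the density of its absolutely continuous part. The limit on $D_{ij}$ is the product of this measure with Lebesgue measure in $(w,\theta_{-ij})$. By Lemma~\ref{lem:tie}, instances with $W_{(1)}-W_{(2)}\le\delta$ contribute at least $\sum_j\int\bar B_j/n_j$. As $\delta\downarrow0$, the others contribute at least $\sum_j\int\bar A_jn_j$. The sum is at least $\Lambda_{\rm sep}$.

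For the second claim, the functions $n_{ij}=(\bar B_j/\bar A_j)^{1/2}$ form a schedule. Its cost is computed like $\Lambda_{\rm sep}$, except that exploration of $j$ is charged only on instances where she is second best. For $K\ge3$ she is ranked lower with positive probability. So $\Lambda\le J(n)<\Lambda_{\rm sep}$.

Finally, take the uniform prior. Let $W'=\max_{l\ne1}W_l$ and $q(\mu)=\Prob(1/2<W'<\mu_1\mid\mu)$. Then
\[
\bar B_1=\frac{1-\mu_1}{2\mu_1^2}\,\E\big[(W')^2\,\one[W'<\mu_1]\mid\mu\big]\ge\frac{(1-\mu_1)\,q}8,\qquad
\bar A_1\ge q\,\E(1/2-\theta_1)^+=\frac q8 .
\]
Restrict attention to $K^{-1/2}\le1-\mu_1\le2K^{-1/2}$. Since $\Prob(W_l\ge1-x)\le x^2$, for large $K$ the mean of $q$ over $\mu_{-1}$ is at least
\[
(1-4/K)^{K-1}-\Prob(W_2\le1/2)^{K-1},
\]
which tends to $e^{-4}$. Hence $\int(\bar A_1\bar B_1)^{1/2}d\mu=\Omega(K^{-3/4})$, and summing over the $K$ agents gives $\Lambda_{\rm sep}=\Omega(K^{1/4})$. By Corollary~\ref{cor:mhr}, $\Lambda=\E\sigma_j\le1/2$.
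\end{proof}

\section{Conclusion}

We have determined the leading term of the welfare that deterministic truthfulness costs in a single slot auction, when the instance comes from a regular prior and is not tuned to the horizon. The loss is $(\Lambda+o(1))\sqrt T$. It is governed by one monotone schedule for each ordered pair of agents, and the best schedule is found by ironing. An optimal mechanism concentrates its exploration on the runner-up. Ignoring the bids while exploring can cost a factor that grows without bound in the number of agents. For independent parameters and smooth increasing virtual valuations, the same analysis gives the leading term of the loss in revenue.

Our results do not cover several slots, an unknown horizon, or a number of agents that grows with $T$. With several identical slots, the samples of the first loser set the prices of all winners at once. We therefore do not expect that problem to split into pairs, and its optimal constant remains open.

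\end{document}
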